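# Order-Optimal Detector Refresh Rates for Held-Gain Stabilization of Two Interdependent Markov Jump Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how often a noisy mode detector must be read in order to stabilize two interdependent Markov jump linear systems (MJLSs). We assume that the linear matrix inequalities (LMIs) of Peng, Chen and Zhu are feasible, that readings arrive at Poisson times, and that each local controller holds a linear gain, chosen from the latest reading, until the next one. The answer depends on the *width* $\rho$ of the detector, the least squared Hellinger distance between mixtures of two disjoint groups of rows of an observation matrix. First, we show that inverting the observation matrix for a fixed LMI solution, as those authors do, needs a rate of order $\rho^{-2}$ in the worst case. Then, we design distributed controllers that work at rate $C\rho^{-1}$ if the observation matrix is independent of the state, and at rate $C\rho^{-1}\log(2/\rho)$ otherwise, where $C$ depends only on the plant. Finally, we show that both orders, including the logarithm, are optimal in the worst case over plants for this class of controllers.

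## I. Introduction

The mode of a jump system is often available only through an imperfect detector. Detector-based control of MJLSs was developed in discrete time in [2] and in continuous time in [3], and the limit of a fast detector was studied in [4]. Modes that are observed exactly but intermittently were treated in [5], [6].

Peng, Chen and Zhu [1] considered two interdependent MJLSs. The transition rates of each system depend on the state of the other, and its observation probabilities depend on its own state. They solve LMIs for mode-dependent gains and multiply these gains by the inverse of the observation matrix. Their distributed LMIs do not contain the observation matrix, so every invertible detector appears to be as good as a perfect one.

However, the generator in [1, Lemma 2] averages the closed loop over the reading, which amounts to refreshing the detector infinitely often. At a finite rate, the large gains produced by inversion act for a positive time and can destabilize the system. We ask what rate the design of [1] needs, and how far any other choice of gains can lower it.

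To our knowledge, earlier work gives no matching bounds on this rate in terms of the observation matrix. The closest converse we know is the control capacity of Ranade and Sahai [7], for scalar discrete-time plants with i.i.d. input gains and side information. Controllers that identify the mode from the state trajectory form a different class: under distinguishability and regularity assumptions, they need no detector [8]. Our lower bounds concern the distributed static controllers of [1], with the gain held between readings.

The main contributions are as follows. The upper bounds assume that the LMIs of [1] are feasible and that $\rho>0$.

1. For every observation matrix, we give a scalar plant that needs a rate of order $\rho^{-1}$ (Theorem 1).
2. Inversion of a fixed LMI solution works at a rate of order $\rho^{-2}$, and it needs that order on a three-mode example (Theorem 2 and Proposition 1).
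3. For plants of any dimension, we attain the order $\rho^{-1}$ with state-independent detectors and $\rho^{-1}\log(2/\rho)$ with state-dependent ones (Theorem 3).
4. We construct one plant and one partition for which the logarithm is necessary (Theorem 4). Thus the state dependence of the detector in [1] has a cost of its own.

Several tools are borrowed. Hellinger distances between convex hulls, and their minimax duals, are classical in hypothesis testing [9], [10], and a related duality for bias and variance appears in [11]. We also use perturbed Lyapunov functions [12], the idea of dominating noise in the input channel by high gain [13], and Bang's choice of signs [14].

The rest of the paper is organized as follows. Section II gives the model. Section III proves the first lower bound and analyzes inversion. Section IV designs the improved controllers, and Section V shows that the logarithm is necessary. Section VI gives a numerical example, and Section VII concludes.

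## II. Interdependent MJLSs with Finite-Rate Detectors

As in [1], consider
$$\dot x_k=A_{k,\theta_k}x_k+B_{k,\theta_k}u_k+D_{k,\theta_k}w_k,\qquad k=1,2,$$
with constant matrices and deterministic disturbances $w_k\in L^2$. Each state space is partitioned into finitely many Borel regions.

We treat one system at a time and drop the index $k$. Its modes are $1,\dots,N$. The region containing its own state is indexed by $m$, and the region containing the other system's state by $n$. Its mode has generator $\lambda^n$. Its observation matrices $\alpha^m$ are row-stochastic, with finitely many columns. By the *plant* we mean the matrices $A_i,B_i,D_i,\lambda^n$.

**Assumption 1.** Each detector is refreshed at the times of its own independent Poisson process, of rate $\nu$. A refresh in mode $i$ and region $m$ returns the reading $j$ with probability $\alpha^m_{ij}$, independently of the past.

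Assumption 1 holds throughout. A *held-gain controller* is a list of matrices $G_j^{m,n}$. At each refresh it selects the matrix $G$ indexed by the reading and the current regions, and it applies $u=Gx$ to the local state until the next refresh. The closed loop is well posed for all Borel partitions.

**Definition 1.** A system is *stochastically stable* if its state satisfies $\mathbb E\int_0^\infty|x|^2dt<\infty$ for all disturbances, initial states, initial modes, and initially held gains from the lists.

The integrated system is stochastically stable exactly when both systems are. Our upper bounds use the following hypothesis.

**Assumption 2.** There are matrices $P_i>0$ and $K_i^{m,n}$ such that, for all $i,m,n$,
$$\Psi_i^{m,n}:=P_i(A_i+B_iK_i^{m,n})+(A_i+B_iK_i^{m,n})^{\rm T}P_i+\sum_{i'}\lambda^n_{ii'}P_{i'}<0. \tag{1}$$

The LMIs of [1, Theorem 2] give (1), with $P_i=X_i^{-1}$ and $K_i=Y_iX_i^{-1}$. We write $\langle x,x'\rangle_i=x^{\rm T}P_ix'$, and denote the associated vector and operator norms by $|\cdot|_i$ and $\|\cdot\|_i$.

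For probability vectors $\mu,\mu'$, let
$$H(\mu,\mu')=\tfrac12\sum_j\Big(\sqrt{\mu_j}-\sqrt{\mu'_j}\Big)^2=1-\sum_j\sqrt{\mu_j\mu_j'}.$$

**Definition 2.** For a set $S$ of modes, $H_S(\alpha)$ is the minimum of $H(\mu,\mu')$ over mixtures $\mu$ of the rows of $\alpha$ in $S$ and mixtures $\mu'$ of the other rows. If either group is empty, $H_S(\alpha)=1$. The *width* of $\alpha$ is $\rho(\alpha)=\min_SH_S(\alpha)$. The width of the detector is $\rho=\min_m\rho(\alpha^m)$.

**Lemma 1.** *For weights $\pi_i\ge0$, put $\mu_j^+=\sum_{i\in S}\pi_i\alpha_{ij}$ and $\mu_j^-=\sum_{i\notin S}\pi_i\alpha_{ij}$. Then*
$$\sum_j\Big(\sqrt{\mu^+_j}-\sqrt{\mu^-_j}\Big)^2\ge H_S(\alpha)\sum_i\pi_i. \tag{2}$$
*Consequently, for every $c\in\mathbb R^N$, with $0/0=0$,*
$$\|c^{\rm T}\alpha\|_1\ \ge\ \sum_j\frac{(\sum_ic_i\alpha_{ij})^2}{\sum_i|c_i|\alpha_{ij}}\ \ge\ \rho(\alpha)\|c\|_1. \tag{3}$$
*Moreover, $\rho(\alpha)>0$ if and only if the rows of $\alpha$ are linearly independent.*

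*Proof.* Let $t_\pm$ be the masses of $\mu^\pm$. The left side of (2) is at least
$$t_++t_--2\sqrt{t_+t_-}\,(1-H_S)\ge(t_++t_-)H_S.$$
For (3), take $\pi_i=|c_i|$ and $S=\{i:c_i>0\}$, and use $|a-b|\ge(a-b)^2/(a+b)\ge(\sqrt a-\sqrt b)^2$ for $a,b\ge0$. By (3), positive width implies independence. Zero width means that mixtures of two disjoint groups of rows coincide, which is a linear dependence. ∎

For a function $V(x,i,G)$ of the state, the mode and the held gain, the infinitesimal generator without disturbance is
$$\mathcal LV=\nabla V\cdot(A_i+B_iG)x+\nu\Big[\sum_j\alpha^m_{ij}V(x,i,G_j^{m,n})-V\Big]+\sum_{i'}\lambda^n_{ii'}V(x,i',G).$$

**Lemma 2.** *(a) Let $V\ge0$ be $C^1$ and homogeneous of degree two in $x$. If $\mathcal LV\le-\varepsilon|x|^2$ for some $\varepsilon>0$ and all $x,i,G,m,n$, then the system is stochastically stable, whatever the other system does.*

*(b) Write the gains as $G=\nu F$, and suppose that $\|B_iF\|_i\le1/4$ for every mode and every gain in the list. Let $W_i\ge0$ be $C^1$ and homogeneous of degree two, and put*
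$$V(x,i,G)=\int_0^\infty e^{-t}\,W_i(e^{tB_iF}x)\,dt. \tag{4}$$
*Then $V$ has the same three properties, and*
$$\mathcal LV=\nu\Big[\sum_j\alpha^m_{ij}V(x,i,G^{m,n}_j)-W_i(x)\Big]+\nabla V\cdot A_ix+\sum_{i'}\lambda^n_{ii'}V(x,i',G). \tag{5}$$

*Proof.* See the Appendix. ∎

## III. A Lower Bound and the Cost of Inversion

Let $S$ be a nonempty proper set of modes. Let System 1 be the scalar plant
$$\dot x=ax+s_\theta u,\qquad a>0,\qquad s_i=\begin{cases}1&i\in S,\\-1&i\notin S.\end{cases} \tag{6}$$
System 2 and the transition rates are arbitrary. Let $q$ be an upper bound on the exit rates $-\lambda^n_{ii}$. Assumption 2 holds with $P_i=1$ and $K_i=-2as_i$.

**Theorem 1.** *(a) Suppose that a region of System 1, with observation matrix $\alpha$, contains a half-line $[L,\infty)$, $L>0$. If a held-gain controller stabilizes (6), then*
$$\nu H_S(\alpha)>4a-2q.$$
*(b) If $\nu\min_mH_S(\alpha^m)>4(\sqrt a+\sqrt q)^2$, then a held-gain controller stabilizes (6).*

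*Proof.* (a) Start System 2 at the origin, without disturbances. It stays there, so the rates of System 1 are constant. Let $g_j$ be the gains used on the half-line. Start System 1 at $2L$ in mode $i$, and put $c_j=2a+2s_ig_j-q$.

Let $0=t_0<t_1<\cdots$ be time zero and the refresh times. Let $J(t)$ be a reading process that is redrawn from row $i$ of $\alpha$ at every refresh. Put $\xi(t)=\exp\int_0^tc_{J(t')}\,dt'$, and let $l^*$ be the first $l$ with $\xi(t_l)\le1/2$.

Until the mode jumps, $x(t_l)\ge L$ for all $l<l^*$, and so $x(t)^2=4L^2e^{qt}\xi(t)$ up to time $t_{l^*}$. The mode survives until time $t$ with probability at least $e^{-qt}$, independently of $J$. Hence stability implies, for every $J(0)$,
$$\mathbb E\int_0^{t_{l^*}}\xi\,dt<\infty. \tag{7}$$
The first holding interval alone gives $c_j<\nu$ for every $j$.

Now draw $J(0)$ from row $i$. Then $\xi(t_l)$ is a product of i.i.d. factors of mean $\chi=\sum_j\alpha_{ij}\nu/(\nu-c_j)$. If $\chi\ge1$, it is a submartingale, and
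$$1\le\mathbb E\,\xi(t_{l\wedge l^*})\le\tfrac12+\mathbb E[\xi(t_l);\,l<l^*].$$
Every holding interval then contributes at least $\chi/(2\nu)$ to (7), which is impossible. With $d=\nu+q-2a$, we have therefore shown that
$$|2g_j|<d\quad\text{for all }j,\qquad \sum_j\frac{\alpha_{ij}}{d-2s_ig_j}<\frac1\nu\quad\text{for all }i. \tag{8}$$

Let $\mu,\mu'$ attain $H_S(\alpha)$. Averaging (8) over each group and applying the Cauchy–Schwarz inequality gives
$$\frac2\nu>\sum_j\Big(\frac{\mu_j}{d-2g_j}+\frac{\mu'_j}{d+2g_j}\Big)\ge\sum_j\frac{(\sqrt{\mu_j}+\sqrt{\mu'_j})^2}{2d}=\frac{2-H_S(\alpha)}d.$$
This rearranges to the claim.

(b) Put $H_*=\min_mH_S(\alpha^m)$. The hypothesis provides $t\in(0,1)$ with $\nu H_*>4a/t+4q/(1-t)$.

Fix $m$ and a probability vector $\pi$, and define $\mu^\pm$ as in Lemma 1. The convex function $\mu_j^+/(1+f)+\mu_j^-/(1-f)$ equals $\mu^+_j+\mu^-_j$ at $f=0$. It is smaller by $\frac12(\sqrt{\mu_j^+}-\sqrt{\mu_j^-})^2$ at
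$$f_j^*=\frac{\sqrt{\mu_j^+}-\sqrt{\mu_j^-}}{\sqrt{\mu_j^+}+\sqrt{\mu_j^-}},$$
where terms with zero numerator are dropped. By convexity and (2), the sum of these functions at the points $tf_j^*$ is at most $1-tH_*/2$. The minimax theorem thus gives numbers $f_j^m\in[-t,t]$ such that
$$\sum_j\frac{\alpha^m_{ij}}{1+s_if^m_j}\le1-\frac{tH_*}2\qquad\text{for all }i.$$

Let $d'=\nu-2a-2qt/(1-t)$, and use the gains $-d'f^m_j/2$. When the gain $-d'f/2$ is held, let $V=x^2/(1+s_if)$. Mode jumps contribute at most $2qtV/(1-t)$ to $\mathcal LV$. Hence
$$\mathcal LV\le\Big(-d'+\nu-\frac{\nu tH_*}2\Big)x^2=\Big(2a+\frac{2qt}{1-t}-\frac{\nu tH_*}2\Big)x^2,$$
and Lemma 2(a) applies. ∎

*Remark.* With one region, the critical rate tends to $4a/H_S(\alpha)$ as $q\to0$. Taking $a>q/2$ and a set $S$ that attains the width gives a lower bound of order $1/\rho(\alpha)$ for every $\alpha$. If the rows of $\alpha$ are dependent, no rate suffices for this plant. In particular, the pseudo-inverse proposed in [1] for singular observation matrices does not stabilize in general.

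We next consider the gains of [1], which are
$$G_j^{m,n}=\sum_i\beta^m_{ji}K_i^{m,n},\qquad\beta^m=(\alpha^m)^{-1}. \tag{9}$$

**Theorem 2.** *Fix a solution of (1). There is a constant $C$, depending only on the plant and this solution, such that (9) is stabilizing whenever the matrices $\alpha^m$ are invertible and $\nu\ge C\rho^{-2}$.*

*Proof.* Applying (3) to the rows of $\beta^m$ gives $\sum_i|\beta^m_{ji}|\le1/\rho$. Thus $\|B_iF\|_i\le h:=c/(\nu\rho)$ for a constant $c$. Take $W_i=|x|_i^2$ in (4). For $h\le1/4$, the function $V$ is a quadratic form equal to $|x|_i^2+2\langle x,B_iFx\rangle_i+O(h^2)|x|^2$. Since $\sum_j\alpha^m_{ij}G_j^{m,n}=K_i^{m,n}$, (5) gives
$$\mathcal LV=x^{\rm T}\Psi_i^{m,n}x+O(\nu h^2+h)|x|^2.$$
The error coefficient is $O(1/(\nu\rho^2))$, so Lemma 2(a) applies when $C$ is large. ∎

**Proposition 1.** *Consider (6) with one region, $a=1$, $s=(1,-1,1)$, exit rates at most $1/4$, and*
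$$\alpha=\begin{bmatrix}1&0&0\\1-\delta&\delta&0\\0&1/2&1/2\end{bmatrix},\qquad0<\delta<1. \tag{10}$$
*Then $\rho=1-\sqrt{1-\delta/2}$, and some held-gain controller is stabilizing whenever $\nu>9/\rho$. However, for each fixed solution of (1) there is $c'>0$ such that, for all small $\delta$, the gains (9) are stabilizing only if $\nu>c'\rho^{-2}$.*

*Proof.* Separate row 1, 2 or 3 from the other two. The largest values of $\sum_j\sqrt{\mu_j\mu'_j}$ are then $\sqrt{1-\delta}$, $\sqrt{1-\delta/2}$ and $\sqrt{\delta/2}$, respectively. This gives $\rho$, which equals $H_S(\alpha)$. Theorem 1(b) gives the sufficient rate.

Let $K_i$ be the gains in (1) for the region of System 2 that contains the origin. Inequality (1) forces $s_iK_i<-7/8$. Hence $K_2-K_1>0$ and $c:=-7/4-2K_3>0$. By (9), the gains for readings 2 and 3 are $K_3\pm\Delta$, where
$$\Delta=K_1-K_3+(K_2-K_1)/\delta.$$
With $q=1/4$, condition (8) for mode 3 implies
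$$\nu>4\Delta^2/c-c. \tag{11}$$
The right side has order $\delta^{-2}$, while $\rho\sim\delta/4$. ∎

## IV. Distributed Stabilization at the Optimal Rate

Inversion prescribes the mean gain in every mode. In (10), this leaves mode 3 with a large variance and a bounded mean. We instead prescribe only the approximate direction of each mean, and let its size grow with the variance. Below, $e_i$ is the $i$th coordinate vector.

**Lemma 3.** *For every $\alpha$ and $\eta\in(0,1]$, there are vectors $f_j\in\mathbb R^N$ with $|f_j|\le2/\eta$, and numbers $r_i\in[\rho(\alpha)/(2N^2),\,2]$, such that for all $i$,*
$$\Big|\sum_j\alpha_{ij}f_j-r_ie_i\Big|\le\eta r_i,\qquad\sum_j\alpha_{ij}|f_j|^2\le2r_i. \tag{12}$$

*Proof.* Consider tuples $v_i=\pi_ie_i+v_i^\perp$, where $\pi$ is a probability vector, $v_i^\perp\perp e_i$, and $|v_i^\perp|\le\pi_i/\eta$. They form a compact convex set. The function
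$$\mathcal J(f,v)=\sum_{i,j}\alpha_{ij}\big(2v_i\cdot f_j-\pi_i|f_j|^2\big)$$
is concave in $f$ and affine in $v$. For fixed $v$, it is maximized by $f_j=\sum_i\alpha_{ij}v_i/\sum_i\alpha_{ij}\pi_i$, which has norm at most $2/\eta$. The maximum is
$$\sum_j\frac{|\sum_i\alpha_{ij}v_i|^2}{\sum_i\alpha_{ij}\pi_i}. \tag{13}$$

Among the vectors $\sum_{i:\pi_i>0}\pm v_i/|v_i|$, choose a longest one and call it $h$. Then $|h|\le N$. Changing one sign cannot lengthen $h$, so $c_i:=h\cdot v_i$ satisfies $|c_i|\ge|v_i|\ge\pi_i$. By (3), the value (13) is at least
$$\frac1{N^2}\sum_j\frac{(\sum_i\alpha_{ij}c_i)^2}{\sum_i\alpha_{ij}|c_i|}\ge\frac{\rho(\alpha)}{N^2}.$$

The minimax theorem now gives a single $f$, with $|f_j|\le2/\eta$, such that $\mathcal J(f,v)\ge\rho(\alpha)/N^2$ for all $v$. Put $r_i=e_i\cdot\sum_j\alpha_{ij}f_j$. Taking $\pi=e_i$ and minimizing over $v_i^\perp$ yields
$$2r_i\ge\frac{\rho(\alpha)}{N^2}+\frac2\eta\Big|\sum_j\alpha_{ij}f_j-r_ie_i\Big|+\sum_j\alpha_{ij}|f_j|^2.$$
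This proves (12) and the lower bound on $r_i$. Finally, $r_i^2\le\sum_j\alpha_{ij}|f_j|^2\le2r_i$ gives $r_i\le2$. ∎

**Theorem 3.** *Let Assumption 2 hold. There is a constant $C$, depending only on the plant, with the following property. For all partitions and all observation matrices with $\rho>0$, a held-gain controller stabilizes the system provided that*

*(a) $\nu\ge C\rho^{-1}$, if $\alpha^m$ does not depend on $m$; or*

*(b) $\nu\ge C\rho^{-1}\log(2/\rho)$, in general.*

*The gains are*
$$G^m_j=\frac{\nu\eta^2}{p}\,\Gamma(f_j^m),\qquad\Gamma(f):=-\sum_i(e_i\cdot f)\,(B_i^{\rm T}P_iB_i)^\dagger B_i^{\rm T}P_i. \tag{14}$$
*Here $\eta$ depends only on the plant, and $f^m_j$ is given by Lemma 3 for $\alpha^m$. In case (a), $p=2$ and the same vectors are used in every region. In case (b), $p=2+\log_2(4N^2/\rho)$.*

*Proof.* **Step 1: constants.** Fix a solution $P_i$ of (1). In mode $i$, write $x=y+z$, where $y$ is the $\langle\cdot,\cdot\rangle_i$-orthogonal projection of $x$ onto the range of $B_i$. Then $B_i\Gamma(e_i)x=-y$. Define the symmetric matrix $Z_i$ by $x^{\rm T}Z_ix=|z|_i^2$, so that $0\le Z_i\le P_i$. For the rest of the proof, norms and inner products of state vectors are those of mode $i$.

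Put
$$Q_i^n(x)=2x^{\rm T}Z_iA_ix+\sum_{i'}\lambda^n_{ii'}\,x^{\rm T}Z_{i'}x.$$
If $y=0$, then $Z_ix=P_ix$ and $B_i^{\rm T}P_ix=0$, so $Q_i^n(x)\le x^{\rm T}\Psi_i^{m,n}x$. By compactness, there are $\varepsilon,\sigma\in(0,1)$ and $C_0>0$ such that
$$Q^n_i(x)\le-3\varepsilon|x|^2\ \text{ if }|y|\le\sigma|z|,\qquad Q^n_i(x)\le C_0|x|^2\ \text{ always}. \tag{15}$$

Let $R=4(C_0+3\varepsilon)/\sigma^2$, and choose $\kappa\in(0,1/2]$ with $R\kappa^2\le\varepsilon$. Let $M(x)=\max\{|y|,\kappa\sigma|z|\}$, which is a norm bounded by $|x|$. Choose $b\ge1$ such that
$$|B_i\Gamma(f)x|\le b\,|f|\,M(x)\qquad\text{for all }i,f,x,$$
and set $\eta=1/(8b)$. None of these constants depends on the detector.

**Step 2: one holding interval.** Fix $i$ and $m$. Write $F_j=G_j^m/\nu$ and $r=r_i^m$. Then $\|B_iF_j\|_i\le\tau_j:=b\eta^2|f_j^m|/p\le1/(4p)$.

Along $x_j(t)=e^{tB_iF_j}x$, the component $z$ is constant and $|\dot y_j|\le\tau_jM(x_j)$. With $M=M(x)$, it follows that
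$$|y_j(t)|\le Me^{\tau_jt},\qquad|\dot y_j(t)|\le\tau_jMe^{\tau_jt},\qquad|\ddot y_j(t)|\le\tau_j^2Me^{\tau_jt}.$$
Hence $\psi(t)=|y_j(t)|^p$ satisfies $|\psi''(t)|\le p^2\tau_j^2M^pe^{t/4}$. Integrating by parts twice gives
$$\int_0^\infty e^{-t}\psi(t)\,dt\le|y|^p+p|y|^{p-2}\langle y,B_iF_jx\rangle+2p^2\tau_j^2M^p.$$

Average over $j$ and use (12). Since $b\eta+4b^2\eta^2<1/2$ and $M^p\le|y|^p+(\kappa\sigma|z|)^p$, we obtain
$$\begin{aligned}\sum_j\alpha^m_{ij}\int_0^\infty e^{-t}|y_j(t)|^p\,dt-|y|^p&\le\eta^2r\big(-|y|^p+(b\eta+4b^2\eta^2)M^p\big)\\&\le\frac{\eta^2r}2\big((\kappa\sigma|z|)^p-|y|^p\big).\end{aligned}$$

For $x\ne0$, put $\Phi=|y|^p+\sigma^p|z|^p$ and $\varphi_i(x)=\Phi^{2/p}$. By concavity of $\Phi\mapsto\Phi^{2/p}$,
$$\sum_j\alpha^m_{ij}\int_0^\infty e^{-t}\varphi_i(x_j(t))\,dt-\varphi_i(x)\le\frac{\eta^2r}p\Big(\kappa^p-\frac{|y|^p}\Phi\Big)\varphi_i(x). \tag{16}$$

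**Step 3: the Lyapunov function.** Apply Lemma 2(b) with
$$W_i(x)=x^{\rm T}Z_ix+\gamma_i\varphi_i(x),\qquad\gamma_i=\frac{Rp}{\nu\eta^2\min_mr_i^m}\le\frac{2N^2R}{\eta^2}\cdot\frac p{\nu\rho}.$$
The function $\varphi_i$ is $C^1$ and is the square of a norm bounded by $|x|$. Thus $\varphi_i\le|x|^2$, and its derivative has norm at most $2|x|$, uniformly in $p$.

The term $x^{\rm T}Z_ix$ is unchanged by the integral (4). Therefore the last two terms of (5) sum to at most
$$Q^n_i(x)+C_1\frac p{\nu\rho}|x|^2, \tag{17}$$
where $C_1$ does not depend on the detector.

Let $\omega=r_i^m/\min_{m'}r_i^{m'}$. In case (a), $\omega=1$. In case (b), $1\le\omega\le4N^2/\rho$. In both cases, the choice of $p$ gives $\omega\kappa^p\le\kappa^2$. By (16), the first term of (5) is at most
$$R\omega\Big(\kappa^p-\frac{|y|^p}\Phi\Big)\varphi_i\le\varepsilon|x|^2-R\frac{|y|^p}\Phi\varphi_i. \tag{18}$$

If $|y|>\sigma|z|$, then $|y|^p/\Phi\ge1/2$ and $\varphi_i\ge|y|^2\ge\sigma^2|x|^2/2$. The term subtracted in (18) is then at least $(C_0+3\varepsilon)|x|^2$. Combining this with (15) and (17), we get, for every $x$,
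$$\mathcal LV\le\Big(-2\varepsilon+C_1\frac p{\nu\rho}\Big)|x|^2.$$
Lemma 2(a) gives stability when $\nu\ge C_1p/(\varepsilon\rho)$. This proves both cases. ∎

*Remark.* The vectors $f_j^m$ solve a convex program. The gains (14) do not depend on the region of the other system, so the two controllers exchange no information.

## V. The Logarithm Is Necessary for State-Dependent Detectors

In the following example, large fluctuating gains in one region occasionally throw the state into a second region, where the gain that acts most of the time is small. The return is slow, so even rare excursions determine where the state spends its time.

System 1 has state $(z,y,\zeta)\in\mathbb R^3$, one input, and seven modes. In every mode, $\dot\zeta=-\zeta$. System 2 is arbitrary.

| Mode | Dynamics | Transitions |
|---|---|---|
| test mode $(s,\sigma)\in\{\pm1\}^2$ | $\dot z=2z+\sigma y,\quad\dot y=2\sigma z+2y+su$ | none |
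| holding mode $h_s$, $s=\pm1$ | $\dot z=0,\quad\dot y=-su$ | to mode $0$ at rate $1$ |
| mode $0$ | $\dot z=-z+100y,\quad\dot y=-y$ | to each $h_s$ at rate $1$ |

Assumption 2 holds. Each test mode is stabilizable. In the other modes, take zero gain, $P_0=\mathrm{diag}(1,10^4,1)$ and $P_{h_s}=\frac54P_0$, and use $A_0^{\rm T}P_0+P_0A_0\le-P_0$.

The two regions are
$$\mathcal C^1=\{\zeta>0\}\cup\{\zeta=0,\ |y|<|z|\},\qquad\mathcal C^2=\mathbb R^3\setminus\mathcal C^1.$$
Readings are labeled by the modes, as in [1]. Row $i$ of $\alpha^2$ is $(1-\delta)e_0+\delta e_i$. The matrix $\alpha^1$ has the same rows, except that row $h_s$ gives probability $1/2$ to the reading $h_s$ and $1/8$ to each of the four test readings.

**Theorem 4.** *Let $0<\delta\le1/100$. This detector has width $\delta/8\le\rho\le\delta$. If a held-gain controller stabilizes System 1, then*
$$\nu>\frac1{8\delta}\ln\frac1\delta\ \ge\ \frac1{64\rho}\ln\frac1{8\rho}.$$

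*Proof.* **Step 1: the width.** Two test rows have $H=\delta$, so $\rho\le\delta$. Let $\mu,\mu'$ be mixtures of complementary groups of rows, with mode $0$ in the group of $\mu'$.

For $\alpha^2$, the vector $\mu$ puts mass $\delta$ where $\mu'$ vanishes. Hence $2H(\mu,\mu')\ge\delta$.

For $\alpha^1$, let $t$ be the total weight of the holding modes in the two mixtures. The holding readings contribute $t/2$ to $2H$. A test mode $i$ with weight $\pi_i$ in $\mu$ has $\mu_i\ge\delta\pi_i$ and $\mu'_i\le t/8$. Since $(\sqrt a-\sqrt b)^2\ge a/2-b$, the test readings contribute at least $\delta(1-t)/2-t/2$. Hence $2H\ge\max\{t/2,\delta(1-t)/2\}\ge\delta/4$.

**Step 2: reading $0$ has a small gain in $\mathcal C^2$.** Fix a stabilizing controller and put $\Lambda=\nu\delta$. Keep System 2 at the origin.

Each half-space $\{\pm\zeta>0\}$ is invariant and lies in one region, so the closed loop on it is linear. Subtract two solutions with the same $\zeta$ and the same readings. This shows that the gains of each region, used alone with that region's observation matrix, stabilize the $(z,y)$-dynamics of every test mode.

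In a test mode, reading $0$ persists for time $t$ with probability $e^{-\Lambda t}$. So if $u=kz+gy$ is the feedback on reading $0$ in either region, then
$$\begin{bmatrix}2&\sigma\\2\sigma+sk&2+sg\end{bmatrix}-\frac\Lambda2I$$
is Hurwitz for all $s,\sigma$. Choose the signs so that $sg=|g|$ and $s\sigma k=|k|$. The trace and the determinant give
$$\Lambda>4+|g|,\qquad|k|<\Lambda^2/4. \tag{19}$$
In particular, $\Lambda>4$ and $\nu>400$.

Write $v=y/z$. In a holding mode with $\zeta=0$, while the gain of reading $0$ is held, (19) gives
$$|\dot v|\le\Lambda^2\qquad\text{whenever }|v|\le2. \tag{20}$$

**Step 3: some reading has a large gain in $\mathcal C^1$.** We claim that there is a sign $s$ with the following property. In mode $h_s$ with $\zeta=0$, for every $v_0\in(-1,1)$, the $\mathcal C^1$-gain of some test reading carries $v$ from $v_0$ to $|v|>2$ whenever it is held for time at least $6\delta$.

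In test mode $(s,\sigma)$ with the gains of $\mathcal C^1$, write $su=k_0z+g_0y$ on reading $0$, and $su=k_1z+g_1y$ on reading $(s,\sigma)$. Choose $s$ so that $g_0\ge0$. By (19), $g_0<\Lambda$.

For either $\sigma$, we must have $g_1<0$. Otherwise both closed-loop matrices have positive trace. The fundamental matrix then has determinant at least one at all times, which contradicts stability.

Given $v_0$, choose $\sigma$ so that $\sigma(k_0+g_0v_0)\ge0$. In the coordinates $z$ and $\tilde y=\sigma(y-v_0z)$, the test mode under the two readings $j=0,1$ becomes
$$\dot z=(2+\sigma v_0)z+\tilde y,\qquad\dot{\tilde y}=b_jz+(2-\sigma v_0+g_j)\tilde y,$$
where $b_j=2-v_0^2+\sigma(k_j+g_jv_0)$. Note that $b_0\ge1$.

The first moments of $z$ and $\tilde y$, restricted to each of the two readings, obey the linear equation with matrix
$$\begin{bmatrix}(2+\sigma v_0)I-\nu\Pi&I\\ \mathrm{diag}(b_j)&\mathrm{diag}(2-\sigma v_0+g_j)-\nu\Pi\end{bmatrix},\qquad\Pi=\begin{bmatrix}\delta&\delta-1\\-\delta&1-\delta\end{bmatrix}.$$
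Stability makes this matrix Hurwitz, so its characteristic polynomial is positive at $2+\sigma v_0>0$. Put $d_j=\nu+2\sigma v_0-g_j$. Since $\Pi^2=\Pi$, this positivity reads
$$\det\big(\nu\,\mathrm{diag}(d_j)\Pi-\mathrm{diag}(b_j)\big)=b_0b_1-\Lambda d_0b_1-\nu(1-\delta)d_1b_0>0.$$

Here $0<d_0\le\nu+2$ and $d_1\ge\nu-2$. Dividing by $b_0\ge1$ gives
$$0.98\,\nu^2<|b_1|(1+\Lambda d_0)\le1.01\,\Lambda\nu|b_1|.$$
Hence $|k_1+g_1v_0|\ge|b_1|-2\ge1/(2\delta)$.

In mode $h_s$, the same gain gives $\dot v=-(k_1+g_1v)$. Because $g_1<0$, the velocity keeps its sign and grows in magnitude. So $v$ travels a distance of at least $3$ in time $6\delta$, which proves the claim.

**Step 4: the state rarely lies in $\mathcal C^1$.** Suppose, for a contradiction, that $\Lambda\le\frac18\ln(1/\delta)$. Start in mode $h_s$ with $\zeta=0$, $z\ne0$, and arbitrary $y$ and held gain. Suppress the mode transition for the moment, and put
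$$U=\int_0^1\Pr[\,|v(t)|<1\,]\,dt.$$
Since $v$ is continuous and adapted, the expected number of refresh times $t_l\le1$ with $|v(t_l)|<1$ is $\nu U$. Call such a refresh *successful* if:

- it returns the reading provided by Step 3;
- $t_{l+1}-t_l\ge6\delta$; and
- every reading in $[t_{l+1},\,t_{l+1}+\Lambda^{-2}]$ is $0$.

The first two conditions give $|v(t_{l+1})|>2$. By (20), the state then stays in $\mathcal C^2$ during this last interval for as long as the readings are $0$. The conditional probability of success is therefore
$$\tfrac18\,e^{-6\Lambda}(1-\delta)e^{-1/\Lambda}\ge e^{-6\Lambda}/11.$$

Successful refreshes are more than $\Lambda^{-2}$ apart, so at most $\Lambda^2+1\le2\Lambda^2$ of them occur. Using $\delta\le e^{-8\Lambda}$ and $\Lambda>4$, we obtain
$$U\le\frac{22\Lambda^2e^{6\Lambda}}\nu=22\Lambda\delta e^{6\Lambda}\le22\Lambda e^{-2\Lambda}<\frac18.$$

The exit time from $h_s$ is an independent exponential variable of mean one. So, with probability at least $1-e^{-1}-U>1/2$, the system leaves $h_s$ with $|y|\ge|z|$ and with $z$ unchanged.

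**Step 5: instability.** With probability $(e^{-1}-e^{-2})/2>1/10$, the following stay in mode $0$ has length $T\in[1/2,1]$ and ends in $h_s$. If $|y|\ge|z|$ at its start, then the new first coordinate has magnitude
$$e^{-T}|z+100Ty|\ge49|z|/e>18|z|.$$

Thus, conditionally on the past, each cycle returns to $h_s$ with $|z|$ multiplied by at least $18$, with probability at least $1/20$. The visit to $h_s$ that follows $l$ such cycles contributes at least $(18^2/20)^lz(0)^2$ to $\mathbb E\int_0^\infty z^2dt$. These contributions are unbounded, which contradicts stability. ∎

## VI. Numerical Example

Consider the plant of Proposition 1 with the LMI solution $P_i=1$, $K=(-2,2,-2)$. The transition rates may depend on the region of System 2 in any way, subject to exit rates of at most $1/4$.

By Theorem 1, $\nu>3.5/\rho$ is necessary and $\nu>9/\rho$ is sufficient. By (11), inversion requires $\nu>256/(9\delta^2)-9/4$. The table evaluates these three bounds.

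| $\delta$ | Every held-gain controller fails | Theorem 1(b) succeeds | Inversion (9) fails |
|---|---|---|---|
| $10^{-1}$ | $\nu\le138$ | $\nu\ge356$ | $\nu\le2.8\times10^3$ |
| $10^{-2}$ | $\nu\le1398$ | $\nu\ge3596$ | $\nu\le2.8\times10^5$ |
| $10^{-3}$ | $\nu\le13998$ | $\nu\ge35996$ | $\nu\le2.8\times10^7$ |

## VII. Conclusion

In this paper, we have determined the worst-case order of the Poisson refresh rate that distributed held-gain controllers need for plants satisfying the LMIs of [1]. Inversion of a fixed LMI solution needs order $\rho^{-2}$. The best gains need order $\rho^{-1}$ for state-independent detectors and order $\rho^{-1}\log(1/\rho)$ for state-dependent ones, as $\rho\to0$. Particular plants may need less. The lower bounds do not cover centralized controllers, controllers that store past readings, or controllers that change their gain between readings. The optimal rates for these classes are left for future work.

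## Appendix: Proof of Lemma 2

(a) The disturbance adds $\nabla V\cdot D_iw$ to the generator. By homogeneity, this term is at most $c|x||w|\le\frac\varepsilon2|x|^2+c'|w|^2$. All jump rates are bounded, and on each bounded time interval the state is bounded by a deterministic constant. Dynkin's formula for the integrated process therefore applies. Since $V\ge0$, it gives
$$\frac\varepsilon2\,\mathbb E\int_0^T|x|^2dt\le V(x(0),\theta(0),G(0))+c'\int_0^\infty|w|^2dt.$$
Let $T\to\infty$.

(b) Since $\|e^{tB_iF}\|_i\le e^{t/4}$, the integral (4) converges and may be differentiated in $x$. Integration by parts gives
$$\nabla V\cdot B_iFx=\int_0^\infty e^{-t}\frac d{dt}W_i(e^{tB_iF}x)\,dt=V-W_i(x).$$
Substituting this into the generator, with $G=\nu F$, gives (5). ∎
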